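\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\begin{document}

\title{An Exact and Decidable Test for Degraded Control of Linear Systems from a Safe Equilibrium under Polyhedral State and Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After an actuator failure, a vehicle may be able to regulate some variables only by giving up the others. This paper determines exactly when such degraded control is possible for a continuous-time linear system that starts at a safe equilibrium. The state and input must lie in one closed polyhedron at all times, and in a second one from some finite, unprescribed time on. The polyhedra are otherwise arbitrary, and no controllability, invertibility or spectral assumption is made. The necessary and sufficient condition is a family of linear inequalities on the real exponential motions of the system. Whenever the task is possible, it can be performed by a smooth motion that is eventually an exponential polynomial with real exponents. For algebraic data the problem is therefore decidable, and any finite threshold on the actuator size is a computable algebraic number. The test is illustrated on the linear model of a hexacopter with one failed rotor.
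\end{abstract}

\section*{Nomenclature}

\begin{tabular}{@{}lcl}
$x,u,w$ & = & state, input and the stacked vector $(x,u)$\\
$y_i,\ a_i$ & = & margin of the $i$-th constraint and its value at the initial equilibrium\\
$\cS,\ \cT$ & = & index sets of the safety and target constraints\\
$\cS_0$ & = & safety constraints with $a_i=0$\\
$\cJ$ & = & safety constraints whose margin is kept at zero\\
$r_i$ & = & exponential rate assigned to the $i$-th margin\\
$\cV_{\cJ}(s)$ & = & amplitudes of the motions $e^{st}v$ that keep the margins in $\cJ$ at zero\\
$D$ & = & differentiation with respect to time\\
$f_i,\ K$ & = & lift of rotor $i$ and its upper limit
\end{tabular}

\section{Introduction}

A multirotor that loses a rotor can often be saved by abandoning some of its states. Du, Quan and Cai \cite{DQC} made this precise for the linear hover model of the standard hexacopter. After one failure the model is uncontrollable. With yaw deleted and pseudo-inverse allocation, it is controllable exactly when each rotor can lift more than $5/18$ of the weight. Other layouts were analyzed in \cite{DQYC}, and spinning flight was developed much further in \cite{MD}.

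In \cite{DQC}, yaw is unconstrained and acts on no other state, so it can be deleted and Brammer's theorem \cite{Brammer} applied to the rest. In general the abandoned states cannot be deleted. They keep moving, they load the actuators, and they have limits of their own. The general question is this: \emph{which variables of a constrained linear system can be brought to a target and held there, while all the others remain safe forever?}

The theory of constrained controllability does not answer this question. Heemels and Camlibel \cite{HC} extended Brammer's theorem to conic state and input constraints under right invertibility. Discrete-time results are given in \cite{KC,EC}, and constrained stabilization is studied in \cite{SHS}. Transfers between equilibria inside the constraint set are treated in \cite{LTZ}. These works steer the entire state, whereas a degraded motion may never come to rest.

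It is also not evident that a finite test should exist. Reachability with bounded inputs is known to be decidable only in special cases, and versions of it are at least as hard as open problems of Skolem and Positivity type \cite{FOPSW,DP}. Staying in a polyhedron forever, from a freely chosen initial state, is decidable without inputs \cite{Tiwari,OSW}. Its discrete-time version with inputs, the termination problem for real linear constraint loops, was decided only recently \cite{Loop1,Loop2}. In degraded control the initial state is not free, and the lasting motion must be reached safely.

This paper solves the problem for continuous-time linear systems with closed polyhedral constraints, when the motion starts at a safe equilibrium and the arrival time is free. It contributes (i) a necessary and sufficient test, (ii) a Degraded Control Strategy (DCS) that succeeds whenever any input does, and (iii) for algebraic data, decidability and computability of the exact actuator threshold. We know of no earlier exact criterion for this problem.

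Several ideas in the proof have antecedents. Real zeros are known to govern the existence of nonnegative responses \cite{Darbha}. Positive elements of polynomial modules were characterized by local conditions in \cite{EMT}. Exponential polynomials serve as witnesses of nontermination in \cite{LH}. Our Lemma 4 is in the spirit of Landau's theorem on Laplace transforms of nonnegative functions \cite{Widder}.

\section{Problem Formulation}

\subsection{System Model}

The plant after the failure is
\begin{equation}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,\quad w=(x,u). \label{sys}
\end{equation}
Coordinates are centered at the initial equilibrium. Thus $x(0)=0$, and we put $w(t)=0$ for $t<0$. Inputs are locally integrable, and inequalities involving them hold almost everywhere.

\subsection{State and Input Constraints}

Finitely many margins are given:
\begin{equation}
y=a+Cw,\qquad y_i=a_i+C_iw,\quad i\in\cS\cup\cT, \label{margins}
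\end{equation}
where $\cS$ and $\cT$ are disjoint. An equality is written as two inequalities. The only standing assumption is that the initial equilibrium is \emph{safe}:
\begin{equation}
a_i\ge0\qquad(i\in\cS). \label{safe}
\end{equation}
The set $\cS_0=\{i\in\cS:a_i=0\}$ may be nonempty. This happens for the damaged hexacopter, which hovers with one healthy rotor at zero lift.

\subsection{Objective}

A \emph{degraded maneuver} is a solution of (\ref{sys}) with $x(0)=0$ such that, for some finite $t_0$,
\begin{equation}
y_i(t)\ge0\quad(i\in\cS,\ t\ge0),\qquad y_i(t)\ge0\quad(i\in\cT,\ t\ge t_0). \label{task}
\end{equation}
The objective is to decide whether one exists and, if so, to construct one.

\textbf{Remark 1.} For the hexacopter of \cite{DQC}, started from hover, $\cS$ lists the rotor limits and $\cT$ fixes altitude, roll and pitch. The same formulation covers actuator lags, rate limits, ground clearance and limits on the spin rate.

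\textbf{Remark 2.} A safe equilibrium in the target is neither necessary nor sufficient. For $\dot x=x+u$ with $|u|\le1$, the target $x\ge2$ contains none, but it can be reached and held. Section V gives a target that contains one and cannot be reached and held.

\section{An Exact Test for Degraded Control}

\subsection{Preliminaries}

For $\cJ\subseteq\cS_0$ and $s\in\R$, let
\[
\cV_{\cJ}(s)=\{v\in\R^{n+m}:\ [\,sI-A\ \ {-B}\,]v=0,\ \ C_iv=0\ (i\in\cJ)\}.
\]
The first lemma is standard in behavioral theory \cite{PW}. The second is the principle of asymptotic linear programming \cite{Jeroslow}.

\textbf{Lemma 1.} There is a real polynomial matrix $P$ such that:
\begin{enumerate}
\item[(a)] $\operatorname{im}P(s)=\cV_{\cJ}(s)$ for all but finitely many $s$;
\item[(b)] the smooth solutions of (\ref{sys}) that vanish for $t\le0$ and satisfy $C_iw\equiv0$, $i\in\cJ$, are exactly the functions $P(D)\xi$ with $\xi$ smooth and zero for $t\le0$.
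\end{enumerate}

\emph{Proof:} Let $G(s)$ be the matrix whose kernel is $\cV_{\cJ}(s)$. Column reduction gives a unimodular $U$ with $GU=[\,G_1\ \ 0\,]$, where $G_1$ has full column rank over $\R(s)$. Let $P$ be the last block of columns of $U$. Then $GP=0$ and (a) holds. If $G(D)w=0$ and $U^{-1}(D)w=(\xi_1,\xi)$, then $G_1(D)\xi_1=0$. Each component of $\xi_1$ therefore solves a nontrivial homogeneous equation with constant coefficients. It vanishes for $t\le0$, so it vanishes identically. $\square$

\textbf{Lemma 2.} Consider finitely many nonstrict affine inequalities in $v$ with coefficients in $\R(s)$. Suppose that they have solutions $v_k$ at points $s_k$ tending to $\lambda\in[-\infty,\infty]$ strictly from one side. Then some rational vector $v(s)$ solves them for all $s$ close to $\lambda$ on that side. If $\lambda$ is finite and an affine function $F$ with coefficients in $\R(s)$ satisfies $F(s_k,v_k)\to+\infty$, one can also arrange $F(s,v(s))\to+\infty$.

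\emph{Proof:} A minimal face of a nonempty polyhedron is the solution set of a subsystem of equalities \cite{Schrijver}. It contains a point obtained by Cramer's rule from a nonsingular, possibly empty, square submatrix, with the other coordinates zero. One submatrix works for infinitely many $k$, and it defines $v(s)$. A rational function has constant sign on one side near $\lambda$, which proves the first claim. For the second, add a variable $z$ with $z\le F$ and $z\le(s-\lambda)^{-2}$, and use minimal faces on which $z$ is largest. $\square$

Fix a smooth function $\chi$ that is zero for $t\le0$, positive for $t>0$, equal to $e^{-1/t}$ for small $t>0$, and equal to $1$ for $t\ge1$.

\textbf{Lemma 3.} If a polynomial $p$ has nonnegative coefficients and $p(0)>0$, then $p(D)[\chi(\varepsilon t)]\ge\frac12p(0)\chi(\varepsilon t)$ on $\R$ for all small $\varepsilon>0$.

\emph{Proof:} On some interval $(0,c]$, all derivatives of $\chi$ up to order $\deg p$ are positive. Where $\varepsilon t\ge c$, the value $\chi(\varepsilon t)$ is bounded away from zero and the derivative terms are $O(\varepsilon)$. $\square$

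If a polynomial $q$ is positive for large $s$, then Lemma 3 applies to $p(s)=q(\mu+s)$ for all large $\mu$.

We also use two theorems of the alternative for a real matrix $G$ \cite{Schrijver}. By Gordan's theorem, if no $\eta$ satisfies $G\eta>0$, then $q^TG=0$ for some nonzero $q\ge0$. By Stiemke's theorem, if no $\zeta$ satisfies $G\zeta\ge0$ and $G\zeta\ne0$, then $q^TG=0$ for some $q>0$. Vector inequalities are componentwise.

\subsection{Necessary and Sufficient Condition}

For $\cJ\subseteq\cS_0$, put
\[
\cH(\lambda)=\begin{cases}\cS_0\setminus\cJ,&\lambda\ge0,\\ \cS\setminus\cJ,&\lambda<0.\end{cases}
\]
Let a rate $r_i\in\R\cup\{-\infty\}$ be assigned to each $i\notin\cJ$. We say that $(\cJ,r)$ \emph{passes the test at} $\lambda\in\R$ if there is $\delta>0$ with the following property. For every nonzero $s\in(\lambda,\lambda+\delta)$, some $v\in\cV_{\cJ}(s)$ satisfies, for all $i\notin\cJ$,
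\begin{enumerate}
\item[(c1)] $C_iv+a_i/s\ge\delta/(s-\lambda)$ if $r_i=\lambda$;
\item[(c2)] $|C_iv+a_i/s|\le1/\delta$ if $r_i<\lambda$;
\item[(c3)] $C_iv\ge\delta$ if $r_i<\lambda$ and $i\in\cH(\lambda)$.
\end{enumerate}
Nothing is required of an index with $r_i>\lambda$.

\textbf{Theorem 1.} Assume (\ref{safe}). A degraded maneuver exists if and only if some pair $(\cJ,r)$ passes the test at every real $\lambda$. For each such pair there is a smooth degraded maneuver with these properties:
\begin{enumerate}
\item[(i)] for large $t$, $w(t)$ is a finite sum of terms $t^ke^{\lambda t}w_{k,\lambda}$ with $\lambda$ real;
\item[(ii)] $y_i\equiv0$ if $i\in\cJ$, and $y_i(t)=0$ for large $t$ if $r_i=-\infty$;
\item[(iii)] $y_i(t)\sim c_it^{k_i}e^{r_it}$, with $c_i>0$ and an integer $k_i\ge0$, if $r_i$ is finite.
\end{enumerate}

\emph{Proof:} We first restate the test. Take $P$ from Lemma 1, put $Q=CP$, and omit the indices in $\cJ$. By Lemmas 1(a) and 2, the test at $\lambda$ is passed exactly when some rational vector $\gamma(s)$ satisfies, as $s\downarrow\lambda$,
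\begin{enumerate}
\item[(g1)] $Q_i\gamma+a_i/s\to+\infty$ if $r_i=\lambda$;
\item[(g2)] $Q_i\gamma+a_i/s$ has a finite limit if $r_i<\lambda$;
\item[(g3)] $Q_i\gamma$ has a positive limit if $r_i<\lambda$ and $i\in\cH(\lambda)$.
\end{enumerate}
For all $s\ne\lambda$ close to $\lambda$, on either side, these conditions give
\begin{equation}
Q_i(s)\gamma(s)>0\qquad\text{whenever } r_i<\lambda\text{ and }i\in\cH(s). \label{near}
\end{equation}
For $i\in\cH(\lambda)$, the function $Q_i\gamma$ has no pole at $\lambda$, and (\ref{near}) follows by continuity. The only other case is $\lambda=0$, $s<0$, $a_i>0$, where $Q_i\gamma=-a_i/s+O(1)$.

The theorem now follows from two propositions, proved in Appendices B and C.

\emph{Proposition 1:} if a degraded maneuver exists, then some $(\cJ,r)$ passes the test at every $\lambda$.

\emph{Proposition 2:} if $(\cJ,r)$ passes the test at every $\lambda$, then a smooth degraded maneuver satisfying (i)--(iii) exists. $\square$

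\textbf{Remark 3.} The quantity $C_iv+a_i/s$ plays the role of the Laplace transform of $y_i$. For a maneuver that is already of the form (i), necessity is easy. An arbitrary maneuver may oscillate, decay like a fractional power, or grow too fast to have a Laplace transform. Theorem 1 shows that such behavior is never needed.

\section{Degraded Control Strategy and Design Bounds}

\subsection{The DCS}

The maneuver in Proposition 2 is built around one transient, whose exponential rate is lowered from $+\infty$ to $-\infty$.

\emph{Step 1:} Leave the equilibrium along a rapidly growing exponential motion.

\emph{Step 2:} Lower its rate slowly, keeping it positive on the constraints in (c3).

\emph{Step 3:} At each of finitely many critical rates $\lambda$, leave behind a lasting motion of rate $\lambda$. It dominates all later corrections to the margins with $r_i=\lambda$, so these need no further attention. Then return to Step 2.

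\emph{Step 4:} Switch off the transient once its rate is sufficiently negative.

\subsection{Decidability and the Exact Actuator Threshold}

\textbf{Theorem 2.} Fix the dimensions and the index sets. The set of data $(A,B,C,a)$ that satisfy (\ref{safe}) and admit a degraded maneuver is semialgebraic, and a description of it can be computed. In particular:
\begin{enumerate}
\item[(a)] existence of a degraded maneuver is decidable for real algebraic data satisfying (\ref{safe});
\item[(b)] if the data are polynomials in a parameter $K$ with real algebraic coefficients, then the $K$ for which (\ref{safe}) holds and a maneuver exists form a finite union of points and intervals, whose finite end points are computable algebraic numbers.
\end{enumerate}

\emph{Proof:} There are finitely many choices of $\cJ$ and of the set $\{i:r_i=-\infty\}$. For each choice, the condition in Theorem 1 is a first-order formula over the ordered field $\R$, with prefix $\exists r\,\forall\lambda\,\exists\delta\,\forall s\,\exists v$. By the Tarski--Seidenberg theorem \cite{BPR}, an equivalent quantifier-free formula can be computed. $\square$

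\textbf{Remark 4.} Three related problems are decided in the same way.
\begin{itemize}
\item To keep the abandoned variables eventually bounded, add the targets $|w_j|\le c$ and quantify over $c$.
\item To ask only that target violations decay exponentially, add a state $\dot z=-\alpha z+u'$, replace the targets by $u'=0$ and $y_i+z\ge0$, and quantify over $\alpha>0$.
\item To ask whether some trajectory, from any initial state, stays in a polyhedron forever, use $\dot x=Ax+Bu+u'$ and $\cS=\emptyset$, and take that polyhedron and $u'=0$ as the target. This is the continuous-time counterpart of the problem in \cite{Loop1,Loop2}.
\end{itemize}

\subsection{Other Initial States and Exact Landing}

A failure need not occur at rest. Under additional assumptions, the test covers all states in the interior of the set $X$ of initial states from which safety can be maintained forever.

\textbf{Corollary 1.} Suppose that $(A,B)$ is controllable, that $a_i>0$ for all $i\in\cS$, and that the safe polyhedron $\Pi$ is bounded. Then (\ref{task}) can be achieved from every interior point of $X$ if and only if the condition of Theorem 1 holds.

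\emph{Proof:} By controllability the origin is interior to $X$, which gives necessity. Conversely, let $x_0$ be interior to $X$. Then $x_0/c\in X$ for some $c\in(0,1)$, so some trajectory $w$ from $x_0$ stays in $c\Pi$. On $[k,k+1]$, let $\tilde w_k$ be a trajectory from the state $0$ to $-x(k+1)$. These can be chosen uniformly bounded. The pieces $(1-k/l)w+\tilde w_k/l$, $0\le k<l$, join into a trajectory from $x_0$ to $0$, which lies in $\Pi$ for large $l$. Continue with the maneuver of Theorem 1. $\square$

When no variable is given up, the test takes a simple form.

\textbf{Corollary 2.} Suppose that $(A,B)$ is controllable and that $a_i>0$ for all $i\in\cS$. A safe equilibrium $w^*$ can be reached safely in finite time if and only if, for every $\lambda<0$, some $v\in\cV_{\emptyset}(\lambda)$ has $C_iv>0$ for all safety constraints active at $w^*$.

\emph{Proof:} Given a transfer, continued by rest at $w^*$, take $v=\int_{\R}e^{-\lambda t}(w-w^*)\,dt$. Conversely, use the target $w=w^*$ and $\cJ=\emptyset$. Put $r_i=0$ for the safety constraints inactive at $w^*$, and $r_i=-\infty$ otherwise. By controllability, the orthogonal projector $\Omega(s)$ onto $\cV_{\emptyset}(s)$ is smooth. The test is passed by the vector $0$ for $\lambda>0$, by $\Omega(s)w^*/s$ for $\lambda=0$, and by $\Omega(s)v$ for $\lambda<0$. $\square$

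\section{Application to a Hexacopter with One Failed Rotor}

We use the hover model of \cite{DQC} with rotor 2 failed. Its coordinates are the vertical position $h$ and the roll, pitch and yaw angles $\phi,\theta,\psi$. We add the clearance $z$ to a wall:
\[
m_a\ddot h=m_ag-T,\quad J_x\ddot\phi=L,\quad J_y\ddot\theta=M,\quad J_z\ddot\psi=N,\quad \ddot z=g\theta.
\]
Here $m_a$ is the mass, $g$ is gravity, and $J_x,J_y,J_z$ are the moments of inertia. With arm length $d$ and torque ratio $k_\mu$,
\begin{align*}
T&=f_1+f_3+f_4+f_5+f_6, & L&=\tfrac{\sqrt3}{2}d(-f_3+f_5+f_6),\\
M&=d(f_1-\tfrac12f_3-f_4-\tfrac12f_5+\tfrac12f_6), & N&=k_\mu(-f_1-f_3+f_4-f_5+f_6).
\end{align*}
It follows that
\begin{equation}
T+(M-\sqrt3L)/d=2f_1+2f_3-f_5. \label{ident}
\end{equation}
Hover with $0\le f_i\le K$ therefore requires $K\ge m_ag/4$, which we assume. The vehicle starts at rest with $h=\phi=\theta=0$, $z=z_0>0$, $f_5=0$, and the other four lifts equal to $m_ag/4$.

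It carries one bumper level with the center of mass and another a distance $\ell>0$ below. The safety constraints are the rotor limits, $z\ge0$ and $z-\ell\theta\ge0$. In both of the following tasks, yaw is given up and $h=\phi=0$ must eventually be held. Task A is to hold $z=0$ as well. Task B is to hold $z-\ell\theta=0$ as well.

\textbf{Theorem 3.} In this model, with $K\ge m_ag/4$, Task A is impossible for every $K$. Task B is possible if and only if $K>m_ag/4$, and only by motions that never come to rest.

\emph{Proof:} Put $\omega=\sqrt{g/\ell}$. If Task A is achieved, then for $\lambda<-\omega$,
\[
0\le\int_{\R}e^{-\lambda t}(z-\ell\theta)\,dt=(1-\lambda^2/\omega^2)\int_{\R}e^{-\lambda t}z\,dt<0,
\]
a contradiction. A motion that achieves Task B and comes to rest has $\theta=z=0$, so it would achieve Task A.

Let $K=m_ag/4$. By (\ref{ident}), the function $\sigma=m_ah-(J_y\theta-\sqrt3J_x\phi)/d$ has $\ddot\sigma\ge0$, so $\sigma\ge0$. While Task B is held, $\sigma=-J_yz/(d\ell)$. This forces $z=0$, which is impossible.

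Let $K>m_ag/4$. Let $\cJ$ consist of the constraint $f_5\ge0$. Assign the rate $0$ to the other rotor limits, $-\omega$ to $z\ge0$, and $-\infty$ to the remaining constraints. For each scalar $\gamma$, the following deviations from hover, with the corresponding velocities and all other deviations zero, define an element of $\cV_{\cJ}(s)$:
\[
\Delta z=\gamma,\qquad \theta=\frac{s^2\gamma}{g},\qquad \psi=-\frac{k_\mu J_y}{dJ_z}\theta,\qquad \Delta f_1=-\Delta f_4=\frac{J_ys^4\gamma}{2dg}.
\]
The bumper margins change by $\gamma$ and $(1-s^2/\omega^2)\gamma$. Substitution shows that the test is passed by the following choices.
\[
\begin{array}{c|ccccc}
 & \lambda>0 & \lambda=0 & -\omega<\lambda<0 & \lambda=-\omega & \lambda<-\omega\\ \hline
\gamma & 0 & -z_0/s & 1 & 1/(s+\omega) & -1
\end{array}
\]
Theorem 1 gives the maneuver. $\square$

\section{Conclusions}

For a linear system with closed polyhedral constraints that starts at a safe equilibrium, two facts have been established: i) degraded control is characterized exactly by the real exponential motions of the system, and ii) for algebraic data, its feasibility and the actuator size it requires can be computed. The maneuvers are open-loop. No bound is claimed on their duration or on the cost of the decision procedure, and initial states other than equilibria are covered only under the assumptions of Corollary 1. Feedback implementation and nonlinear models are left for further study.

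\section{Appendix}

\subsection{A Growth Lemma}

The \emph{abscissa} of a function $y$ is $\inf\{s:\int_0^\infty e^{-st}|y|\,dt<\infty\}\in[-\infty,\infty]$.

\textbf{Lemma 4.} Let finitely many smooth functions $y_i$ be nonnegative for large $t$. Let $q_i$ be real polynomials such that $\sum_iq_i(D)y_i$ is constant.
\begin{enumerate}
\item[(a)] If every $q_i$ is positive for large $s$, then every $y_i$ has abscissa less than $+\infty$.
\item[(b)] Let $\rho\in\R$. Suppose that every $q_i$ is positive just to the left of $\rho$, and that $e^{-\rho t}D^ky_i$ is integrable on $[0,\infty)$ for all $i$ and $k\ge0$. Then every $y_i$ has abscissa less than $\rho$.
\end{enumerate}

\emph{Proof:} (a) Let all $y_i$ be nonnegative on $[t_0,\infty)$. Put $\kappa_\tau(t)=e^{-\alpha t}\chi(\varepsilon(\tau-t))$. By Lemma 3, for large $\alpha>0$ and small $\varepsilon$ we have $q_i(-D)\kappa_\tau\ge c\kappa_\tau$, with $c>0$ independent of $\tau$. Multiply the equation by $\kappa_\tau$ and integrate by parts over $[t_0,\infty)$. For large $\tau$ the boundary terms do not depend on $\tau$, and $\int_{t_0}^\infty\kappa_\tau$ is bounded. Hence $\sum_i\int_{t_0}^\infty\kappa_\tau y_i$ is bounded. Letting $\tau\to\infty$ gives $\int_{t_0}^\infty e^{-\alpha t}y_i<\infty$.

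(b) If $\rho\le0$, the constant is integrable on $[0,\infty)$ and so is zero. Let $z_i=\chi(t-t_0)e^{-\rho t}y_i$, with $t_0$ as above. These functions are nonnegative and integrable on $\R$, and
\[
\sum_iq_i(\rho+D)z_i=F,
\]
where $F$ vanishes for $t\le t_0$ and decays exponentially. Write $q_i(\rho+s)=(-s)^{k_i}\tilde q_i(s)$ with $\tilde q_i(0)>0$.

Let $\kappa(t)=1/\cosh(\varepsilon t)$. Since $|D^j\kappa|\le c_j\varepsilon^j\kappa$, for small $\varepsilon$ we have $\tilde q_i(D)\kappa\ge c\kappa$ with $c>0$, and also $\kappa*F=O(e^{-\varepsilon t})$ as $t\to+\infty$. Put
\[
U_k=\sum_{i:\,k_i=k}(\tilde q_i(D)\kappa)*z_i\ge0,\qquad 0\le k\le\bar k=\max_ik_i.
\]
Each $U_k$ and all its derivatives are integrable and tend to zero at $+\infty$. Convolution of the equation with $\kappa$ gives $\sum_k(-D)^kU_k=O(e^{-\varepsilon t})$.

Write $(\Theta U)(t)=\int_t^\infty U$. Define $W_0=U_0$ and $W_{j+1}=\Theta W_j+U_{j+1}$. We claim that
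\begin{equation}
W_j+\sum_{k>j}(-D)^{k-j}U_k=O(e^{-\varepsilon t}). \label{ind}
\end{equation}
This holds for $j=0$. If it holds for $j$, then $W_j$ is integrable at $+\infty$. So $W_{j+1}$ is defined, and applying $\Theta$ gives (\ref{ind}) for $j+1$.

For $j=\bar k$ we obtain $\sum_k\Theta^{\bar k-k}U_k=O(e^{-\varepsilon t})$, and every term is nonnegative. For $l\ge1$ we have $\int_{t+1}^{t+2}U_k\le(l-1)!\,\Theta^lU_k(t)$. Hence $\int_t^{t+1}U_k=O(e^{-\varepsilon t})$ for all $k$. Finally, $U_{k_i}(t)\ge c'\int_{t-1}^{t+1}z_i$ with $c'>0$, so $\int_t^{t+1}z_i=O(e^{-\varepsilon t})$. Thus $y_i$ has abscissa at most $\rho-\varepsilon$. $\square$

\subsection{Proof of Proposition 1}

\subsubsection{Laplace transforms}

Convolve the given maneuver with a smooth probability density supported in $[0,1]$. The result is a smooth degraded maneuver, whose margins we call $y_i$. All margins are eventually nonnegative. By Tonelli's theorem, $e^{-st}y_i$ is integrable on $[0,\infty)$ exactly when the same holds for the original margin. In that case every $e^{-st}D^ky_i$ is integrable too.

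Let $\cJ=\{i\in\cS:y_i\equiv0\}\subseteq\cS_0$. By Lemma 1, $y=a+Q(D)\xi$. For $i\notin\cJ$, let $\rho_i$ be the abscissa of $y_i$, and put
\[
Y_i(s)=\int_0^\infty e^{-st}y_i\,dt-\frac{a_i}{s}\qquad(s>\rho_i,\ s\ne0).
\]
For a set $Z$ of indices outside $\cJ$, write $\rho_Z=\max_{i\in Z}\rho_i$, with $\rho_\emptyset=-\infty$. On vectors and matrices, the subscript $Z$ selects rows.

If $q$ is a polynomial vector with $q^TQ_Z\equiv0$, then $q(D)^Ty_Z=q(0)^Ta_Z$ is constant. The function $\dot y_i$ vanishes for $t\le0$ and has Laplace transform $sY_i$. Therefore
\begin{equation}
q(s)^TY_Z(s)=0\qquad(s>\rho_Z,\ s\ne0). \label{ann}
\end{equation}
For all but finitely many $s$, such vectors $q(s)$ span the left kernel of $Q_Z(s)$. Hence
\begin{equation}
Y_Z(s)\in\operatorname{im}Q_Z(s)\quad\text{for all but finitely many }s>\rho_Z. \label{range}
\end{equation}

Let $\lambda\ge\rho_i$ be finite and let $s\downarrow\lambda$. By monotone convergence on the tail,
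\begin{equation}
Y_i(s)+\frac{a_i}{s}\to\int_0^\infty e^{-\lambda t}y_i\,dt\in(-\infty,+\infty],\qquad \lim Y_i(s)\in(0,+\infty]\ \text{ if }i\in\cH(\lambda). \label{lim}
\end{equation}
The second assertion holds because, for $i\in\cH(\lambda)$, we have $y_i\ge0$, $y_i\not\equiv0$ and $-a_i/s\ge0$ near $\lambda$.

\subsubsection{Three facts about a set $Z$}

Call $\lambda$ \emph{regular for} $Z$ if some $\eta$ has $Q_i(\lambda)\eta>0$ for all $i\in Z\cap\cH(\lambda)$. When $\rho=+\infty$, ``just below $\rho$'' means sufficiently large.

\emph{Fact 1.} If $\lambda>\rho_Z$, then (c2) and (c3) at $\lambda$ can be met simultaneously for all $i\in Z$.

This follows from (\ref{range}) and (\ref{lim}), since the limits are finite.

\emph{Fact 2.} Let $\rho=\rho_Z>-\infty$. There is $Z'\subseteq Z$ such that every $\lambda$ just below $\rho$ is regular for $Z'$, and the following holds. If $\rho=+\infty$, then $Z'=Z$. If $\rho$ is finite, then some $\gamma$ satisfies, at $\rho$, condition (g1) on $Z\setminus Z'$ and conditions (g2), (g3) on $Z'$; moreover, $e^{-\rho t}y_i$ is integrable on $[0,\infty)$ for $i\in Z'$.

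First let $\rho$ be finite. By (\ref{range}) and (\ref{lim}), there is $c>0$ such that the inequalities
\[
Q_i\gamma+a_i/s\ge-c\quad(i\in Z),\qquad Q_i\gamma\ge1/c\quad(i\in Z\cap\cH(\rho))
\]
are solvable for $s$ just above $\rho$. Lemma 2 gives a rational solution. For each $j\in Z$ whose integral in (\ref{lim}) diverges at $\rho$, it also gives one with $Q_j\gamma+a_j/s\to+\infty$. Let $\gamma$ be the average of these solutions, and let $Z'$ consist of the $i\in Z$ for which $Q_i\gamma+a_i/s$ has a finite limit. The assertions at $\rho$ follow, and (\ref{near}) gives regularity just below $\rho$.

Now let $\rho=+\infty$, and suppose that arbitrarily large $\lambda$ are not regular. Apply Gordan's theorem, normalize by $\sum q_i=1$, apply Lemma 2, and multiply by the square of a common denominator. This gives a nonempty $Z_1\subseteq Z\cap\cS_0$ and polynomials $q_i$, $i\in Z_1$, positive for large $s$, with $q^TQ_{Z_1}\equiv0$. By Lemma 4(a), $\rho_{Z_1}<+\infty$. For large $s$, (\ref{ann}) then says that a sum of positive terms is zero, which is impossible.

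\emph{Fact 3.} With $\rho$ and $Z'$ as in Fact 2, let $Z''\subseteq Z'$ contain an index of abscissa $\rho$. For every $\lambda$ just below $\rho$ there is $\zeta$ with $Q_{Z''}(\lambda)\zeta\ge0$ and $Q_{Z''}(\lambda)\zeta\ne0$.

Otherwise, Stiemke's theorem solves $q^TQ_{Z''}(\lambda)=0$, $q_i\ge1$, along a sequence $\lambda\uparrow\rho$. As before, Lemma 2 gives polynomials $q_i$, positive just below $\rho$, with $q^TQ_{Z''}\equiv0$. Lemma 4 then gives $\rho_{Z''}<\rho$, a contradiction.

\subsubsection{Assignment of the rates}

We assign rates from the top down. At the start of each round there are a level $\mu$ and a set $Z$ of unassigned indices. All assigned rates are at least $\mu$. The test is passed at every real $\lambda\ge\mu$, provided that the indices in $Z$ receive rates below $\mu$. Initially $\mu=+\infty$ and $Z$ contains all indices outside $\cJ$. In later rounds $\rho_Z<\mu$.

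Put $\rho=\rho_Z$. The indices in $Z$ will receive rates at most $\rho$, so Fact 1 gives the test on $(\rho,\mu)$. If $\rho=-\infty$, assign $-\infty$ to all of $Z$ and stop.

Otherwise take $Z'$ from Fact 2. If $\rho$ is finite, assign the rate $\rho$ to $Z\setminus Z'$. This gives the test at $\rho$. Choose a finite $\alpha<\rho$ that exceeds every abscissa smaller than $\rho$, such that $0\notin(\alpha,\rho)$. Since there are finitely many subsets, we may also require that on $(\alpha,\rho)$ every point is regular for $Z'$ and Fact 3 holds for every eligible $Z''$.

Start with $Z''=Z'$, and repeat the following while $Z''$ contains an index of abscissa $\rho$. Pick $\lambda\in(\alpha,\rho)$ below all points picked earlier. Take $\eta$ from regularity and $\zeta$ from Fact 3. Assign the rate $\lambda$ to the $i\in Z''$ with $Q_i(\lambda)\zeta>0$, and remove them from $Z''$. For small $c>0$, the vector
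\[
\gamma(s)=\eta+\frac{c\,\zeta}{s-\lambda}
\]
satisfies (g1) on the removed indices and (g2), (g3) on those that remain. So the test is passed at $\lambda$.

The repetition ends after finitely many steps. Choose the new level $\mu\in(\alpha,\rho)$ below all picked points, and let the new $Z$ be what is left of $Z''$. At the points of $[\mu,\rho)$ that were not picked, the test is passed by a constant $\gamma=\eta$. The new set has $\rho_Z<\alpha<\mu$ and is strictly smaller than the old one. Hence the procedure terminates, with the test passed at every real $\lambda$. $\square$

\subsection{Proof of Proposition 2}

We construct $\xi$ and set $w=P(D)\xi$. The margins in $\cJ$ then vanish identically, and their indices are omitted. ``Exponential polynomial'' means a sum of the form in Theorem 1(i).

\subsubsection{Critical rates}

For each $\lambda$, take $\gamma$ satisfying (g1)--(g3). Discarding the positive powers in its Laurent series at $\lambda$ changes none of the limits. So we may assume that it is a finite sum
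\[
\gamma(s)=\sum_{k\ge0}\gamma_k(s-\lambda)^{-k}.
\]
Put $\cU(\mu)=\{i\in\cH(\mu):r_i<\mu\}$. Call $\eta$ \emph{strict at} $\mu$ if $Q_i(\mu)\eta>0$ for all $i\in\cU(\mu)$.

The vector $\gamma(s)$ is strict at every $s\ne\lambda$ close to $\lambda$. For $r_i<\lambda$ this is (\ref{near}). For $r_i=\lambda$ only $s>\lambda$ matters, and then it follows from (g1), since $\cH(s)=\cH(\lambda)$ and $a_i/s$ is bounded for $i\in\cH(\lambda)$. The points with no strict vector thus form a discrete set. This set is semialgebraic, hence finite. Let $\Lambda$ consist of these points, the finite rates $r_i$, and $0$. The set $\cU$ is constant on each component of $\R\setminus\Lambda$.

\subsubsection{Stages and bridges}

Let $\mu\notin\Lambda$ and let $\eta$ be strict at $\mu$. Put $b=0$ if $\mu>0$, and $b=a$ if $\mu<0$. A \emph{stage at} $(\mu,\eta)$ is a smooth $\xi$ that vanishes near $-\infty$, equals $E(t)+e^{\mu t}\eta$ near $+\infty$ for an exponential polynomial $E$, and satisfies:
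\begin{enumerate}
\item[(s1)] $b_i+Q_i(D)\xi\ge0$ on $\R$ for $i\in\cH(\mu)$;
\item[(s2)] $b_i+Q_i(D)E$ is identically zero if $r_i<\mu$, and is asymptotic to $c_it^{k_i}e^{r_it}$ with $c_i>0$ if $r_i>\mu$.
\end{enumerate}
Since $\mu\ne0$, a time shift turns it into a stage at $(\mu,c\eta)$ for any $c>0$.

A \emph{bridge from} $(\mu,\eta)$ is a smooth $\beta$ that equals $e^{\mu t}\eta$ near $-\infty$, has $D^k\beta=O(e^{\mu t})$ on $\R$ for each $k\ge0$, and satisfies $Q_i(D)\beta\ge0$ on $\R$ for $i\in\cU(\mu)$. We attach it to a stage by putting
\begin{equation}
\xi_\tau(t)=\xi(t)+e^{\mu\tau}\beta(t-\tau)-e^{\mu t}\eta. \label{glue}
\end{equation}
The middle term and its derivatives are $O(e^{\mu t})$ uniformly in $\tau$. By (s2) there is therefore $t_1$, independent of $\tau$, such that for $t\ge t_1$,
\begin{equation}
\xi_\tau=E+e^{\mu\tau}\beta(\cdot-\tau),\qquad b_i+Q_i(D)E\ge0\ \ (\text{all }i),\qquad b_i+Q_i(D)\xi_\tau\ge0\ \ (r_i>\mu). \label{after}
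\end{equation}
For large $\tau$ we also have $\xi_\tau=\xi$ on $(-\infty,t_1+1]$. Every $i\in\cH(\mu)$ either lies in $\cU(\mu)$ or has $r_i>\mu$. Hence $\xi_\tau$ satisfies (s1) for large $\tau$.

\subsubsection{Leaving the equilibrium}

Apply Lemma 2 at $+\infty$ to $Q_i(s)\eta\ge1$, $i\in\cU(s)$, and multiply by the square of a common denominator. This gives a polynomial vector $V(s)$ that is strict at all large $s$. For large $\mu>\max\Lambda$ and small $\varepsilon$, Lemma 3 shows that
\[
\xi=V(D)\big[e^{\mu t}\chi(\varepsilon t)\big]
\]
is a stage at $(\mu,V(\mu))$, with $E=0$.

\subsubsection{Lowering the rate}

Let $\mu'\le\mu$ lie in one component of $\R\setminus\Lambda$, with strict vectors $\eta'$ and $\eta$. On this component strictness is an open condition, and the strict vectors at each point form a nonempty convex set. By a partition of unity there is a smooth path $(\sigma(t),\zeta(t))$, with $\zeta(t)$ strict at $\sigma(t)\in[\mu',\mu]$, that equals $(\mu,\eta)$ for $t\le0$ and $(\mu',\eta')$ for $t\ge1$. Put
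\[
\beta(t)=e^{\Sigma(t)}\zeta(\varepsilon t),\qquad \Sigma(t)=\int_0^t\sigma(\varepsilon t')\,dt'.
\]
Then $Q(D)\beta=e^{\Sigma}\,[\,Q(\sigma(\varepsilon t))\zeta(\varepsilon t)+O(\varepsilon)\,]$ uniformly in $t$. So $\beta$ is a bridge for small $\varepsilon$. Near $+\infty$ it is a positive multiple of $e^{\mu't}\eta'$. Attaching it and shifting time turns a stage at $(\mu,\eta)$ into a stage at $(\mu',\eta')$.

\subsubsection{Crossing a critical rate}

Fix a smooth $\kappa_0>0$ with integral $1$ that equals $c_0e^{-|t|}$ for $|t|\ge1$. Let $\kappa_k$ be its $k$-fold integral from $-\infty$ if $k>0$, and its derivative of order $-k$ if $k<0$. Then
\[
\kappa_k(t)=c_0e^t\quad(t\le-1),\qquad \kappa_k(t)=\pi_k(t)+(-1)^kc_0e^{-t}\quad(t\ge1).
\]
Here $\pi_k=0$ for $k\le0$, $\pi_1=1$ and $\pi_k'=\pi_{k-1}$. So for $k\ge1$, $\pi_k$ has degree $k-1$ and a positive leading coefficient. Inspection of the two tails gives, uniformly on $\R$,
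\begin{equation}
\kappa_j=O(\kappa_k)\quad(j\le k,\ k\ge0),\qquad \kappa_j=O(1-\kappa_1)\quad(j\le0). \label{dom}
\end{equation}

Let $\lambda\in\Lambda$, with its vector $\gamma$. Take $\varepsilon$ so small that $[\lambda-\varepsilon,\lambda+\varepsilon]$ contains no other point of $\Lambda$ and $\gamma(\lambda\pm\varepsilon)$ is strict at $\lambda\pm\varepsilon$. Put $\mu=\lambda+\varepsilon$ and
\[
\beta(t)=e^{\lambda t}\sum_k\gamma_k\varepsilon^{1-k}\kappa_k(\varepsilon t),\qquad E_\lambda(t)=e^{\lambda t}\sum_k\gamma_k\varepsilon^{1-k}\pi_k(\varepsilon t).
\]
Then
\[
\beta=c_0\varepsilon\,e^{\mu t}\gamma(\mu)\ \text{ near }-\infty,\qquad \beta=E_\lambda+c_0\varepsilon\,e^{(\lambda-\varepsilon)t}\gamma(\lambda-\varepsilon)\ \text{ near }+\infty.
\]
Write $Q_i\gamma=\sum_{k\in\mathbb Z}c_{ik}(s-\lambda)^{-k}$, a finite sum. Differentiation gives
\begin{equation}
Q_i(D)\beta=e^{\lambda t}\sum_kc_{ik}\varepsilon^{1-k}\kappa_k(\varepsilon t),\qquad Q_i(D)E_\lambda=e^{\lambda t}\sum_{k\ge1}c_{ik}\varepsilon^{1-k}\pi_k(\varepsilon t). \label{exp}
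\end{equation}
Suppose that $Q_i\gamma$ has a limit in $(0,+\infty]$ as $s\downarrow\lambda$. Then the largest $k$ with $c_{ik}\ne0$ is nonnegative and has $c_{ik}>0$. By (\ref{dom}), $Q_i(D)\beta>0$ on $\R$ for small $\varepsilon$. This applies to every $i\in\cU(\mu)$, so $\beta$ is a bridge. Lower the current stage to $(\mu,c_0\varepsilon\gamma(\mu))$, taking $\varepsilon$ small enough to do so, and attach $\beta$.

\emph{Case $\lambda\ne0$.} The new exponential polynomial is $E+e^{\mu\tau}E_\lambda(\cdot-\tau)$. By (g1), (g2) and (\ref{exp}), the added term contributes nothing to the margins with $r_i<\lambda$. It contributes a positive leading term $ct^ke^{\lambda t}$ when $r_i=\lambda$, and a term of lower order when $r_i>\lambda$. Hence $\xi_\tau$ is a stage at the rate $\lambda-\varepsilon$.

\emph{Case $\lambda=0$.} Here $b$ changes from $0$ to $a$, and (s1) must be extended to all safety constraints. We first show that, for small $\varepsilon$,
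\begin{equation}
a_i+Q_i(D)\beta\ge0\ \text{ on }\R\qquad(i\in\cS,\ r_i\le0). \label{zero}
\end{equation}
If $a_i=0$, or if $c_{ik}\ne0$ for some $k\ge2$, then (g1)--(g3) show that $Q_i\gamma$ has a limit in $(0,+\infty]$. So $Q_i(D)\beta>0$ as above. Otherwise $a_i>0$, and (g1), (g2) give $a_i+c_{i1}\ge0$. With all functions evaluated at $\varepsilon t$,
\[
a_i+Q_i(D)\beta=a_i(1-\kappa_1)+(a_i+c_{i1})\kappa_1+\sum_{k\le0}c_{ik}\varepsilon^{1-k}\kappa_k.
\]
By (\ref{dom}) the last sum is $O(\varepsilon)(1-\kappa_1)$. This proves (\ref{zero}).

Now put $\tilde\xi=e^{-\varepsilon\tau}\xi_\tau$, and let $i\in\cS$. For $t\le t_1$ we have $\tilde\xi=e^{-\varepsilon\tau}\xi$. There $a_i+Q_i(D)\tilde\xi\ge0$ follows from (s1) if $a_i=0$, and holds for large $\tau$ if $a_i>0$. For $t\ge t_1$ we have $\tilde\xi=e^{-\varepsilon\tau}E+\beta(\cdot-\tau)$. There the same inequality follows from (\ref{after}) if $r_i>0$, and from (\ref{after}) and (\ref{zero}) if $r_i\le0$. So (s1) holds with $b=a$.

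The new exponential polynomial is $e^{-\varepsilon\tau}E+E_0(\cdot-\tau)$, and
\[
a_i+Q_i(D)E_0=(a_i+c_{i1})+\sum_{k\ge2}c_{ik}\varepsilon^{1-k}\pi_k(\varepsilon t).
\]
This polynomial is zero if $r_i<0$, by (g2). It has a positive leading coefficient if $r_i=0$, by (g1). It is of lower order than $Q_i(D)E$ if $r_i>0$. So (s2) holds, and $\tilde\xi$ is a stage at the rate $-\varepsilon$.

\subsubsection{Switching off}

Cross the points of $\Lambda$ in decreasing order. This gives a stage at a rate below $\min\Lambda$, where $b=a$ and $\cH=\cS\setminus\cJ$. Lemma 2 at $-\infty$ gives a polynomial vector $V(s)$ that is strict at all sufficiently negative $s$. Choose $\mu$ so negative that Lemma 3 applies to $(Q_iV)(\mu-s)$ for all $i\in\cU(\mu)$, and lower the stage to $(\mu,V(\mu))$. For small $\varepsilon$,
\[
\beta=V(D)\big[e^{\mu t}\chi(-\varepsilon t)\big]
\]
is a bridge, and it vanishes for $t\ge0$. After it is attached, $\xi_\tau=E$ for large $t$. Shift time so that $\xi_\tau$ vanishes for $t\le0$, and put $w=P(D)\xi_\tau$.

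By (s1), the safety constraints hold at all times. By (s2), all margins are eventually nonnegative and have the behavior stated in (ii) and (iii). Property (i) holds because $w=P(D)E$ for large $t$. $\square$

\end{document}
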